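# Onset of Exponential Complexity in Random 2+p-SAT: the Critical Exponent of Backtrack Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random formula with $(1-\varepsilon)N$ clauses of length two and linearly many clauses of length three is easy to refute for fixed $\varepsilon<0$, and has no subexponential resolution refutation for fixed $\varepsilon>0$. We determine how this complexity sets in for backtrack search. Suppose that the fraction of 3-clauses is a fixed $p\in[0.41,1)$, that $\varepsilon>0$ is small enough, and that $\varepsilon^3N\to\infty$. With high probability, the least number of 3-clauses that contradict the 2-clauses is $\Theta(\varepsilon^3N)$. The logarithm of the size of the smallest search tree and the resolution width are both of order $\varepsilon^3N$, up to a factor $\ln(1/\varepsilon)$. Backtrack search thus ceases to be polynomial at $\varepsilon=N^{-1/3+o(1)}$. The lower bounds hold for every $0<p<1$.

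## I. Introduction

Random satisfiability (SAT) is a standard testing ground for the typical cost of combinatorial search. Random 2-SAT is solvable in polynomial time. Its threshold lies at one clause per variable, with a critical window of width $N^{-1/3}$ [1]. Unsatisfiable random 3-SAT formulas of constant density, in contrast, need resolution proofs of exponential size [2].

The $2+p$-SAT model mixes a fraction $p$ of 3-clauses with a fraction $1-p$ of 2-clauses. Monasson and Zecchina [3] expanded its replica symmetric equations around the line where the 2-clauses become critical, and located a tricritical point between $2/5$ and $0.416$. For $p\le 2/5$ the threshold provably lies on that line [4]. Drawing on simulations [5], they suggested that search becomes costly above the tricritical point because an extensive number of variables has to be enumerated.

The closest rigorous result is due to Achlioptas, Beame and Molloy [6]. If the density of 2-clauses is $1-\varepsilon$, with $\varepsilon>0$ fixed, every resolution refutation has size $2^{\Omega(N)}$. Their theorem does not say how the exponent vanishes with $\varepsilon$, or where the polynomial regime ends at finite $N$. Cocco and Monasson [7] computed search exponents for particular splitting rules by non-rigorous methods. We know of no earlier determination of the critical behaviour of the optimal search tree.

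In this paper we show that the critical exponent is three for $0.41\le p<1$. A fraction of order $\varepsilon$ of the literals start a chain of about $1/\varepsilon$ implications, so about $\varepsilon^3N$ of the 3-clauses consist of three such literals. We prove that these clauses already contradict the 2-clauses, and that no splitting rule can gain more than a factor of order $\ln(1/\varepsilon)$ in the exponent. The non-integer fields of [3] are what carries the upper bound below $p=1/2$.

Section II defines the model and states the results. Section III sets up the statistical mechanics comparison. Section IV proves the lower and upper bounds, with one counting argument left to the Appendix.

## II. The 2+p-SAT model and its search cost

Let $F=F_2\wedge F_3$ be a formula on $N$ variables. The part $F_2$ has $\lfloor(1-\varepsilon)N\rfloor$ clauses of length two, and $F_3$ has $\lfloor\Delta N\rfloor$ clauses of length three. Clauses are independent and uniform, each on distinct variables. In terms of the total ratio $\alpha$ of [3], $\varepsilon=1-(1-p)\alpha$ and $\Delta=p\alpha$. The parameter $\varepsilon$ may depend on $N$. We write w.h.p. for "with probability tending to one as $N\to\infty$".

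A backtrack (DPLL) search applies unit propagation at each node of a binary tree. The node is a leaf if a clause is violated. Otherwise the search splits on an unassigned variable, which may be chosen with full knowledge of $F$. We consider four measures of complexity, all infinite when $F$ is satisfiable:

- $T$, the least number of leaves of a search tree refuting $F$;
- $R$, the least number of clauses in a resolution refutation;
- $W$, the least width (length of the longest clause) of a resolution refutation;
- $U$, the least size of a set $S\subseteq F_3$ such that $F_2\wedge S$ is unsatisfiable.

Each 2-clause $u\vee v$ gives two arcs, $\bar u\to v$ and $\bar v\to u$. A *path* of length $r\ge0$ is a sequence $\ell_0\to\cdots\to\ell_r$ of literals on distinct variables. Let $L_H$ be the set of literals that start a path of length $H$.

**Theorem 1.** *Fix $\Delta>0$. There is $c>0$ such that, if $0<\varepsilon\le 1/2$ and $\varepsilon^3N\to\infty$, then w.h.p.*
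$$
U\ge c\,\varepsilon^3N,\qquad \min(W,\log_2T)\ge\frac{c\,\varepsilon^3N}{\ln(1/\varepsilon)},\qquad \ln R\ge \frac{c\,\varepsilon^6N}{\ln^2(1/\varepsilon)} .
$$

The upper bound involves a constant $\Delta_*$, defined in Section III C. It satisfies $2/3\le\Delta_*\le 233/336$, so $p_*=\Delta_*/(1+\Delta_*)$ is smaller than $0.41$.

**Theorem 2.** *Fix $\Delta>\Delta_*$. There are $\delta,\varepsilon_0,C>0$ with the following property. Suppose that $0<\varepsilon\le\varepsilon_0$ and $\varepsilon^3N\to\infty$. Put $H=\lfloor\delta/\varepsilon\rfloor$, and let $S$ be the set of 3-clauses whose literals all lie in $L_H(F_2)$. Then w.h.p. $|S|\le C\varepsilon^3N$ and $F_2\wedge S$ is unsatisfiable.*

Adding clauses cannot increase our four measures. The bounds therefore hold uniformly for $\Delta$ in a compact subset of the stated ranges. This covers the approach to the line $\alpha=1/(1-p)$ at fixed $p$.

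**Corollary.** *Fix $\Delta>\Delta_*$, or fix $p\in(p_*,1)$. For small enough $\varepsilon>0$ with $\varepsilon^3N\to\infty$, w.h.p.*
$$
U=\Theta(\varepsilon^3N),\qquad \frac{c\,\varepsilon^3N}{\ln(1/\varepsilon)}\ \le\ W,\ \log_2T\ \le\ C\varepsilon^3N, \tag{1}
$$
*and an explicit algorithm refutes $F$ in time $2^{C\varepsilon^3N}N^{O(1)}$. Moreover, $T$ is w.h.p. polynomial if $0\le\varepsilon^3N=O(\ln N)$. It is w.h.p. superpolynomial if $\varepsilon\le1/2$ and $\varepsilon^3N/\ln^2N\to\infty$.*

For instance, $\varepsilon=N^{-\theta}$ with $0<\theta<1/3$ gives $\ln T=N^{1-3\theta+o(1)}$.

## III. Statistical mechanics comparison

### A. Clauses, fields and energy

Let $\mathcal P_k(a)$ be the formula in which each ordered $k$-tuple of literals occurs as a clause an independent Poisson number of times, with mean $aN/(2N)^k$. A clause is *proper* if its variables are distinct. For bounded $a$, the expected number of improper clauses is $O(1)$.

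Each violated clause costs one unit of energy. A *field* of weight $z\in(0,1]$ on a literal $\ell$ costs $z$ when $\ell$ is false. The ground state energy is the minimum total cost over all assignments.

A *profile* is a function $h(t)=m((t,1])$, $0\le t\le 1$, where $m$ is a finite measure on $(0,1]$. Placing fields of profile $h$ on a set of literals means giving each literal of the set an independent Poisson process of fields with intensity $m$. Sums and products of profiles are profiles.

### B. Replacing clauses by fields

The next lemma is a version of the interpolation bound of Franz and Leone [8] and Panchenko and Talagrand [9]. Achlioptas and Menchaca-Méndez [10] developed its energetic form and applied it to mixtures of 2- and 3-clauses. The weight $e^{-yE}$ also appears in [11]. We need to restrict the clauses to a given set of literals, so we include the proof.

**Lemma 1.** *Let $\Phi\ge0$ be a cost function on assignments, $A$ a set of literals, $G$ a profile, and $k\in\{2,3\}$. Let $E_1$ be the ground state energy of $\Phi$ plus the clauses of $\mathcal P_k(a)$ whose literals all lie in $A$. Let $E_0$ be that of $\Phi$ plus fields of profile $\frac{ka}{2}G^{k-1}$ on $A$. Then, for $y>0$,*
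$$
\mathbb E e^{-yE_1}\le \mathbb E e^{-yE_0}\,\exp\Big((k-1)aN\int_0^1 ye^{-yt}G(t)^k\,dt\Big), \tag{2}
$$
*and*
$$
\mathbb E E_1\ge \mathbb E E_0-(k-1)aN\int_0^1G(t)^k\,dt . \tag{3}
$$

*Proof.* Multiply the intensity of the clauses by $s$ and that of the fields by $1-s$, and call the ground state energy $E_s$. Let $d(\ell)\ge 0$ be its increase when $\ell$ is forced to be true, and put
$$
D(t)=\frac{1}{2N}\,\#\{\ell\in A:\ d(\ell)>t\}.
$$
A new clause $\ell_1\vee\dots\vee\ell_k$ raises $E_s$ by $\min(1,d(\ell_1),\dots,d(\ell_k))$. A new field of weight $z$ on $\ell$ raises it by $\min(z,d(\ell))$. Since $1-e^{-yx}=\int_0^xye^{-yt}dt$, differentiation with respect to the Poisson intensities gives
$$
\frac{d}{ds}\mathbb Ee^{-yE_s}=aN\,\mathbb E\Big[e^{-yE_s}\int_0^1ye^{-yt}\big(kDG^{k-1}-D^k\big)dt\Big].
$$
By convexity, $kDG^{k-1}-D^k\le(k-1)G^k$. Integrating the logarithmic derivative proves (2). Taking logarithms, dividing by $y$ and letting $y\to0$ proves (3). ∎

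By averaging, (2) also holds when $\Phi$ is random and independent of the added clauses and fields.

### C. The replica symmetric density

Let $z_1,z_2,z_3$ be independent with law $\nu$ on $(0,1]$. Put $\Gamma(t)=\mathbb P(z_1>t)$ and $\Gamma_2(t)=\mathbb P(z_1+z_2>t)$, and define
$$
\Delta(\nu)=\frac{\int_0^1(2\Gamma^2-\Gamma\Gamma_2)\,dt}{\int_0^1\Gamma^3\,dt},\qquad \Delta_*=\inf_\nu\Delta(\nu). \tag{4}
$$
At the density $\Delta(\nu)$ the cubic term of the replica symmetric energy changes sign. This criterion comes from the expansion in [3] and its variational form in [12].

Let $u\le v\le w$ be the ordered values of the $z_i$. Then $\int\Gamma^3=\mathbb Eu$ and $\int\Gamma^2=\frac13\mathbb E(2u+v)$. Also
$$
\int\Gamma\Gamma_2=\mathbb E\min(z_1+z_2,z_3)=\tfrac13\,\mathbb E\big[u+2v+\min(u,w-v)\big].
$$
Hence
$$
\Delta(\nu)=1-\frac{\mathbb E\min(u,w-v)}{3\,\mathbb Eu}\ \ge\ \frac23 . \tag{5}
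$$
For comparison with [3], the law concentrated at $1$ gives $p=1/2$, and the best law on $\{1/2,1\}$ gives $p\approx0.4614$. These are the first two values found there.

To bound $\Delta_*$, evaluate (5) on the density $f(t)=\gamma t^{-\gamma-1}$, $t\ge1$, with $\gamma=3/8$. Here $\mathbb Eu<\infty$. Given $u$, the other two values are $uX$ and $uX'$, with $X,X'$ independent of density $f$. As $f$ is decreasing, $\mathbb P(|X-X'|\le s)\le 2s\int f^2$. Thus
$$
\mathbb E\min(1,|X-X'|)\ge1-\int f^2=1-\frac{9}{112}.
$$
The variables $\min(z_i,n)/n$ lie in $(0,1]$. Scale invariance of (5) and dominated convergence as $n\to\infty$ now give $\Delta_*\le233/336$.

## IV. The search cost in the critical region

### A. Implication paths

Let $\mathrm{Out}(\ell)$ be the set of literals reachable from $\ell$ along arcs, including $\ell$. Call $\ell$ *failed* if this set contains a complementary pair. We use two elementary facts.

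(i) If $\ell$ is not failed, every literal of $\mathrm{Out}(\ell)$ is reached by a path. More generally, let $O$ be a union of such sets that contains no complementary pair. Making $O$ true satisfies every 2-clause that involves a variable of $O$.

(ii) If $\ell$ is failed, it starts a *lasso*: a path $\ell_0\to\cdots\to\ell_r$ followed by an arc $\ell_r\to\bar\ell_i$ with $i\le r$. Indeed, by contraposition $\bar\ell$ is reachable from $\ell$. It suffices to stop a shortest such walk at its first repeated variable.

Let $Z_H$ be the number of ordered pairs of literals joined by a path of length less than $H$.

**Lemma 2.** *If $H\ge1$ and $H^3=o(N)$, then w.h.p. the formula $\mathcal P_2(1)$ has $|L_H|\le5N/H$ and $Z_H\le3NH$.*

*Proof.* Proper clauses are present independently, each with probability $1-e^{-1/(2N)}$. The expected number of paths of a given length from, or to, a given literal is at most one. So $\mathbb EZ_H\le2NH$.

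Put $\pi_h=\mathbb P(\ell\in L_h)$. Condition on the clauses that avoid the variable of $\ell$, and apply Jensen's inequality. This gives
$$
\pi_{h+1}\le1-e^{-\pi_h}\le\frac{\pi_h}{1+\pi_h/2}.
$$
Hence $\pi_h\le2/(h+2)$ and $\mathbb E|L_H|\le4N/H$.

Either count has the form $X=\sum_i\mathbf 1_{A_i}$, where $A_i$ says that some path of a given family is present. Order each family, and condition on $\gamma$ being the first present path of the $i$th family. This imposes a decreasing event on the clauses outside $\gamma$. By Harris's inequality, it cannot raise the probability of an increasing event on those clauses. The events $A_j$ witnessed by paths avoiding the variables of $\gamma$ therefore contribute at most $\mathbb EX$ to the conditional mean of $X$.

Consider a path that meets the variables of $\gamma$. Its segment up to the first meeting and its segment after the last meeting share no clause with each other or with $\gamma$. For $X=|L_H|$ we count the first segments, which contribute at most $b=2(H+1)^2$. For $X=Z_H$ we count pairs of segments, which contribute at most $b=4H^4$.

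Thus $\operatorname{Var}X\le b\,\mathbb EX$. The two variances are $O(NH)$ and $O(NH^5)$, and Chebyshev's inequality finishes the proof. ∎

### B. Relations between the complexity measures

For unsatisfiable $F$,
$$
W-3\le\log_2T\le U+1 . \tag{6}
$$
The first inequality is the argument of Ben-Sasson and Wigderson [13]. For formulas with clauses of length at most three, unit propagation needs width at most three, and
$$
W(F)\le\max\{3,\ W(F|_\ell)+1,\ W(F|_{\bar\ell})\}.
$$
Apply this recursively, with $\ell$ leading to the smaller subtree.

For the second inequality, let $F_2\wedge S$ be unsatisfiable, and split on one variable of each clause of $S$. On every surviving branch, what remains of $F_2\wedge S$ is an unsatisfiable 2-SAT formula. Such a formula has a variable both of whose literals are failed, and this variable can be found in polynomial time [14]. One more split closes the branch.

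We also use the size–width theorem [13]: $\ln R\ge c_0(W-3)^2/N$ when $W\ge 3$, with $c_0>0$ absolute. Since $F$ has no unit clauses, $T,R\ge2$. Consequently
$$
\log_2T\ge W/4,\qquad \ln R=\Omega(W^2/N). \tag{7}
$$

### C. Lower bound to the search cost

Let $S\subseteq F_3$ and let $J$ be a set of variables. A *slot* is one of the $3|S|$ occurrences of literals in $S$. A slot carrying $\ell$ is *free* if $\ell$ is not failed and $\mathrm{Out}(\ell)$ involves neither a variable of $J$ nor the variable of another slot. The pair $(S,J)$ is *locked* if no slot is free.

**Lemma 3.** *Under the hypotheses of Theorem 1, there is $\kappa=\kappa(\Delta)>0$ such that w.h.p. every locked pair with $1\le|S|\le\kappa\varepsilon^3N$ satisfies*
$$
|J|>\frac{|S|}{4\ln(1/\varepsilon)} .
$$

The proof is in the Appendix. We combine this lemma with the method of clauses of intermediate complexity [6, 13].

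*Proof of Theorem 1.* We may assume that $F$ is unsatisfiable. For a clause $D$, let $\mu(D)$ be the least size of a set $S\subseteq F_3$ such that $F_2\wedge S$ implies $D$.

Suppose that $S\neq\emptyset$ attains this minimum, and let $J$ be the set of variables of $D$. We claim that $(S,J)$ is locked. Otherwise some clause $D'\in S$ has a free slot, carrying a literal $\ell$. By minimality, some assignment satisfies $F_2\wedge(S\setminus\{D'\})$ and violates $D$. Modify it by making $\mathrm{Out}(\ell)$ true. By (i), $F_2$ stays satisfied. The clause $D'$ becomes satisfied, while $D$ and the other clauses of $S$ are untouched. This contradicts the choice of $S$.

Put $K=\kappa\varepsilon^3N$. A random 2-SAT formula of density $1-\varepsilon$ is w.h.p. satisfiable when $\varepsilon^3N\to\infty$ [1], so $U\ge1$. Applying the claim and Lemma 3 to the empty clause gives $U>K$.

The clauses of $F$ have $\mu\le1$, and $\mu$ is subadditive under resolution. In any refutation, the first clause with $\mu>K/2$ therefore has $\mu\le K$. By the claim and Lemma 3, it has more than $K/(8\ln(1/\varepsilon))$ variables. This bounds $W$, and (7) bounds $T$ and $R$. ∎

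### D. Upper bound to the search cost

We now prove Theorem 2. We first bound the energy of the 2-clauses in weak random fields. We then show that only the fields on $L_H$ matter. Finally we exchange those fields for 3-clauses.

Choose $\nu$ and $\Delta'$ with $\Delta(\nu)<\Delta'<\Delta$, and set
$$
I=\int_0^1\Gamma^3dt,\qquad Q=(\Delta'-\Delta(\nu))I>0,
$$
$$
B=\max(1,16/Q),\qquad g=B\varepsilon,\qquad \delta=\frac{Q}{56\,\Delta'^2B}.
$$
We require $\varepsilon_0\le\min(\delta,1/(4B))$. Then $\delta/(2\varepsilon)\le H\le\delta/\varepsilon$ and $H^3=o(N)$.

Let $\rho=1-2\varepsilon$, and take independent formulas $P_2=\mathcal P_2(\rho)$ and $P_3=\mathcal P_3(\Delta')$. Since $\varepsilon N/\sqrt N\to\infty$, there is a coupling under which w.h.p. the proper clauses of $P_2\wedge P_3$ belong to $F$, and $F_2$ is contained in a copy of $\mathcal P_2(1)$. The bounds of Lemma 2 therefore hold for both $F_2$ and $P_2$. Write $L=L_H(P_2)$. W.h.p. $L\subseteq L_H(F_2)$.

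**Fields on all literals.** Let $Y$ be the ground state energy of $P_2$ together with independent fields of profile $\frac32\Delta'g^2\Gamma^2$ on all literals. Apply (2) with $k=2$ and $G=g\Gamma$. The comparison system has only fields, of profile
$$
h=\rho g\Gamma+\tfrac32\Delta'g^2\Gamma^2 .
$$
Its ground state energy is a sum of $N$ independent copies of $\min(\xi,\xi')$, where $\xi,\xi'$ are the independent total weights on the two literals of a variable. Since
$$
\mathbb Ee^{-y\min(\xi,\xi')}=1-\int_0^\infty ye^{-yt}\,\mathbb P(\xi>t)^2dt ,
$$
we obtain
$$
\mathbb Ee^{-yY}\le\exp\Big(-yN\int_0^1e^{-yt}\big[\mathbb P(\xi>t)^2-\rho g^2\Gamma^2\big]dt\Big). \tag{8}
$$

Separate the cases of one, two, and more fields on a literal. As $\varepsilon\le g$, we have, uniformly in $t\in[0,1]$,
$$
\mathbb P(\xi>t)=h(t)-g^2\Gamma+\tfrac12g^2\Gamma_2+O(g^3).
$$
The bracket in (8) is thus
$$
g^3\big(3\Delta'\Gamma^3-2\Gamma^2+\Gamma\Gamma_2\big)-2\varepsilon g^2\Gamma^2+O(g^4). \tag{9}
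$$
By (4), the coefficient of $g^3$ integrates to $2\Delta'I+Q$. Fix $y>0$ so small that the factor $e^{-yt}$ lowers this integral by at most $Q/8$. The second term of (9) has size at most $Qg^3/8$ by the choice of $B$. So does the third when $\varepsilon_0$ is small. Therefore
$$
\mathbb Ee^{-yY}\le\exp\big(-y(2\Delta'I+5Q/8)g^3N\big).
$$
By Jensen's inequality, the same bound holds with $\mathbb E[Y\mid P_2]$ in place of $Y$. As $g^3N\to\infty$, Markov's inequality shows that w.h.p.
$$
\mathbb E[Y\mid P_2]\ge(2\Delta'I+Q/2)\,g^3N . \tag{10}
$$

**Restriction to long paths.** Let $Y_L$ be the ground state energy when only the fields on $L$ are kept. Call a field on $\ell$ *bad* if $\ell$ is failed, or if a path of length less than $H$ leads from $\ell$ to the negation of a literal carrying a field. Call it *good* otherwise. With $X$ the number of bad fields, we claim that
$$
Y\le Y_L+X . \tag{11}
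$$

Let $O$ be the union of the sets $\mathrm{Out}(\ell)$ over the literals $\ell\notin L$ that carry a good field. By (i), each such set is reached by paths of length less than $H$. Hence $O$ contains the negation of no literal carrying a field. It also contains no complementary pair, because $u\in\mathrm{Out}(\ell)$ and $\bar u\in\mathrm{Out}(\ell')$ imply $\bar\ell'\in\mathrm{Out}(\ell)$.

Take a ground state for $Y_L$ and make $O$ true. No clause or field becomes violated, and every good field outside $L$ is now satisfied. Each bad field costs at most one. This proves (11).

The mean number of fields per literal is $\lambda=\frac32\Delta'g^2$. If $P_2$ has $n_f$ failed literals, then
$$
\mathbb E[X\mid P_2]\le\lambda n_f+\lambda^2Z_H .
$$
Counting lassos gives $\mathbb En_f\le\sum_{r\ge0}(r+1)\rho^r=(2\varepsilon)^{-2}$. So $\lambda n_f$ has bounded mean, and is w.h.p. at most $Qg^3N/8$. By Lemma 2, w.h.p.
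$$
\lambda^2Z_H\le7\Delta'^2B\delta\,g^3N=Qg^3N/8 .
$$
Together with (10) and (11), this gives w.h.p.
$$
\mathbb E[Y_L\mid P_2]\ge(2\Delta'I+Q/4)\,g^3N . \tag{12}
$$

**Return to the 3-clauses.** Let $E$ be the ground state energy of $P_2$ together with the clauses of $P_3$ whose literals all lie in $L$. Condition on $P_2$, and apply (3) with $k=3$, $A=L$ and $G=g\Gamma$. By (12), w.h.p.
$$
\mathbb E[E\mid P_2]\ge Qg^3N/4 .
$$

Given $P_2$, the retained 3-clauses form a Poisson process of total intensity $\Delta'N(|L|/2N)^3$. This is w.h.p. $O(\varepsilon^3N)$ by Lemma 2. Adding one clause changes $E$ by at most one. The Poincaré inequality for Poisson processes [15] bounds the variance of such a function by the total intensity. Chebyshev's inequality thus gives $E\ge Qg^3N/8$ w.h.p.

This bound tends to infinity, so w.h.p. the energy stays positive when the improper clauses are deleted. The remaining clauses belong to $F_2\wedge S$, which is therefore unsatisfiable.

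Finally, given $F_2$, the size of $S$ is binomial. By Lemma 2 its mean is w.h.p. $O(N/H^3)=O(\varepsilon^3N)$. Since $\varepsilon^3N\to\infty$, w.h.p. $|S|\le C\varepsilon^3N$. This proves Theorem 2. ∎

*Proof of the Corollary.* The bounds (1) follow from the two theorems and (6). The algorithm computes $L_H(F_2)$ by listing all paths of length at most $H$. Their expected number is at most $2N(H+1)$, so this takes polynomial time w.h.p. It then splits as in Section IV B.

If $\varepsilon^3N\le A\ln N$ with $A>0$ fixed, discard 2-clauses until $\varepsilon=(A\ln N/N)^{1/3}$ and apply (1). The superpolynomial bound follows from Theorem 1, since $\ln(1/\varepsilon)\le\ln N$. ∎

## V. Conclusion

For $p_*<p<1$, the enumeration anticipated in [3] has a definite size near the 2-SAT line. Splitting on $O(\varepsilon^3N)$ variables reduces the refutation to 2-SAT, and no choice of splittings improves the exponent by more than a factor of order $\ln(1/\varepsilon)$. When $N^{-1/3}\ll\varepsilon\le(\ln N/N)^{1/3}$, the 2-clauses are w.h.p. satisfiable on their own, and yet the formula is refuted in polynomial time.

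Three questions remain open. We do not know whether the logarithm in (1) can be removed for $T$ and $W$, as it can for $U$. For general resolution, our bounds only place $\ln R$ between the orders $\varepsilon^6N/\ln^2(1/\varepsilon)$ and $\varepsilon^3N+\ln N$. Finally, the upper bound does not cover $2/5<p\le p_*$, and we do not claim that $p_*$ is the exact tricritical point.

## Appendix: Counting locked pairs

We prove Lemma 3. The argument extends the path counting of Chvátal and Reed [16]. From each locked pair we extract a certificate that does not list $J$, and we bound the expected number of certificates.

**The certificate.** Let $(S,J)$ be locked, with $|S|=k$, and order its slots. A slot is a *repeat* if its variable occurs in an earlier slot. Let $d$ be the number of repeats. Initially, declare *settled* every slot that shares its variable with another slot. There are at most $2d$ of these. Let $V$ initially be the set of variables of $S$.

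While an unsettled slot remains, take the first one and settle it. Let $\ell$ be its literal. If the variable of $\ell$ lies in $J$, record an empty walk of type 3.

Otherwise, since the slot is not free, $\ell$ starts a lasso, or a path to a variable of $J$ or of another slot. Follow it, recording its clauses and adding each new variable to $V$. Stop on first arriving at a variable that is already in $V$ or lies in $J$. There are three types of ending.

1. The variable is that of a slot, possibly the starting one. Settle that slot too.
2. The variable was already in $V$, but is not that of a slot.
3. The variable lies in $J$ and was not yet in $V$. It is now added to $V$.

Let $a,b,j$ be the numbers of walks of types 1, 2 and 3. Walks of type 3 end at distinct variables of $J$. Every slot is eventually settled, and no walk starts at a repeat. Hence
$$
j\le|J|,\qquad 2d+2a+b+j\ge3k,\qquad d+a+b+j\le3k . \tag{A1}
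$$

All recorded 2-clauses are distinct. To see this, consider an arc leaving a literal $u$. If $u$ starts the walk, its variable occurs in no earlier recorded clause, since otherwise its slot would already have been settled. If $u$ is a later literal of the walk, its variable occurs in exactly one earlier recorded clause. That clause contains $u$, whereas the new one contains $\bar u$.

**The expected number.** There are at most $(e\Delta N/k)^k$ choices for the indices of the clauses of $S$. Label each slot as a repeat, as the start of a walk of type 1, 2 or 3, or as none of these. There are at most $5^{3k}$ labellings. Fix the indices and the labelling.

For large $N$, a prescribed list of literals occupies the slots with probability at most $2^k(2N)^{-3k}$. A repeat has at most $6k$ possible literals. Summing over the lists gives a factor at most $2^k(3k/N)^d$.

Any $n$ prescribed distinct 2-clauses all occur in $F_2$ with probability at most $[(1-\varepsilon)/(2(N-1))]^n$. Suppose that walk $i$ adds $r_i\ge0$ variables to $V$, and put $r=\sum r_i$. Summing over the literals of the walks gives at most the following factors:

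- $1-\varepsilon$ for each arc that reaches a new variable;
- $6k/N$ for each ending of type 1;
- $2r/N$ for each ending of type 2.

We have
$$
r^be^{-\varepsilon r/2}\le(6k/\varepsilon)^b,\qquad \sum_{r_i\ge0}e^{-\varepsilon r_i/2}\le3/\varepsilon .
$$
After summing over the lengths, the expected number of certificates with the given indices and labelling is at most
$$
2^k\Big(\frac{3k}{N}\Big)^d\Big(\frac{18k}{\varepsilon N}\Big)^a\Big(\frac{36k}{\varepsilon^2N}\Big)^b\Big(\frac3\varepsilon\Big)^j . \tag{A2}
$$

Put $x=k/(\varepsilon^3N)$, assume $x\le1$, and let $s=\varepsilon\sqrt x\le1$. Then
$$
k/N\le s^2,\qquad k/(\varepsilon N)=s^2,\qquad k/(\varepsilon^2N)\le s .
$$
By (A1), the quantity (A2) is at most $2^k36^{3k}s^{3k-j}\varepsilon^{-j}$. Multiplying by $(e\Delta N/k)^k$ gives at most
$$
(C_1\Delta)^k\,x^{(k-j)/2}\,\varepsilon^{-2j},
$$
with $C_1$ absolute.

A pair violating Lemma 3 has $j\le k/(4\ln(1/\varepsilon))\le k/2$. For such $j$ we have $\varepsilon^{-2j}\le e^{k/2}$ and $x^{(k-j)/2}\le x^{k/4}$. Summing over the labellings and over $k$, the probability that such a pair exists is at most
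$$
\sum_{1\le k\le\kappa\varepsilon^3N}\Big[C_2\Delta\Big(\frac{k}{\varepsilon^3N}\Big)^{1/4}\Big]^k ,
$$
with $C_2$ absolute. Take $\kappa=\min\{1,(2C_2\Delta)^{-4}\}$. The $k$th term is then at most $2^{-k}$, and it tends to zero for each fixed $k$. The sum tends to zero by dominated convergence. ∎
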